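# How Diverse Can a Committee Be? Estimating the Optimal Score from Incomplete or Inaccurate Approval Ballots

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many approval queries are needed to learn how diverse the best committee is, as opposed to finding it. Diversity is measured by the Chamberlin-Courant score, and opt denotes its optimal value. With $m$ candidates, $k$ seats and opt bounded away from zero, finding an approximately optimal committee takes $\tilde\Theta(mk)$ queries. We prove that opt can be estimated within a constant factor with $O(m/\mathrm{opt})$ queries. This bound is optimal and depends neither on $k$ nor on the number of voters. The loss in score can be made arbitrarily small in exchange for a constant factor in the number of seats. The result extends to quota, including overlapping ones, and to inaccurate answers at a logarithmic cost. We also identify two limits. Under a general matroid constraint, estimation requires $\Omega(mk)$ queries, so matroids are strictly harder than quota. And if each voter answers at most a small constant times $m/\log m$ questions, it requires $\tilde\Omega(mk)$ queries even without constraints.

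## 1 Introduction

Online deliberation platforms summarize a discussion by displaying a few of the statements that participants have written. A summary is diverse if many participants agree with at least one statement in it. Lindeboom, Brehm, Grossi and Murukannaiah [12] model this task as an approval-based committee election in which opinions are elicited one query at a time. They give algorithms that elect a diverse committee of a prescribed size $k$, possibly subject to a matroid constraint.

A platform faces an earlier question: *how much of the population can a summary of this size represent at all?* The answer matters for three reasons. *First*, it determines how long the summary should be. *Second*, it indicates how much diversity is lost by imposing quota. *Third*, it is the benchmark for a summary produced in any other way, for instance by a moderator.

The obvious way to answer is to elect a committee and measure its score. This takes about $k$ queries per candidate, and the reason seems to apply to estimation too. A useful candidate may be approved by only a $1/k$ fraction of the voters. Its value also depends on how its supporters overlap with those of other useful candidates, which have yet to be found.

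We show that a constant number of queries per candidate, on average, suffices for a constant-factor estimate. The saving depends on choosing whom to ask about what, a possibility raised in the outlook of [12].

## 2 Related work and contribution

**Diverse committees from queries.** Maximizing the Chamberlin-Courant score [4] is the Maximum Coverage problem. The best polynomial-time ratio is $1-1/e$ unless $\mathsf P=\mathsf{NP}$ [5], and it is attainable under any matroid constraint [7]. Halpern et al. [8] introduced adaptive elicitation for proportional committees. Lindeboom et al. [12] elect diverse committees with $O(mk\log m)$ queries at fixed accuracy, and with $\mathrm{poly}(k)\cdot m\log m$ queries under a matroid constraint. Their sampling step controls additive error, so we read these bounds for $\mathrm{opt}=\Omega(1)$. Kehne [11] determines how many complete ballots are needed for additive approximations.

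A standard union bound shows that $O(k\log m/\mathrm{opt})$ random complete ballots suffice under any matroid. This gives $O(mk\log m/\mathrm{opt})$ queries for both finding and estimating. We know of no earlier constant-factor estimate with $o(mk)$ queries for general elections.

**Sublinear estimation.** The size of a minimum set cover has been studied with adjacency-list access, for bounded degrees [15, 20] and in general [9]. Mahabadi et al. [14] use membership queries, as we do, to estimate a different quantity: the number of elements minus the size of a minimum cover. For maximum matching, estimation is known to be much cheaper than search [3].

The closest technique is that of Kapralov, Mitrović, Norouzi-Fard and Tardos [10]. They estimate matching size through recursive sampling tests that stop early when they become expensive, and we borrow that idea. An edge, however, is tested by testing its two endpoints. A candidate has arbitrarily many supporters, and its value must be compared with an unknown price set by the quota.

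**Our contribution.** *First*, we estimate opt within a constant factor with the optimal number $O(m/\mathrm{opt})$ of queries, also under quota (Theorem 1). An extra logarithmic factor handles inaccurate answers (Theorem 4). *Second*, we show that this is impossible for general matroids (Theorem 2). *Third*, we show that it is impossible unless some voters answer many questions (Theorem 3). Table 1 summarizes the bounds. The longer proofs are in the appendices.

| | No constraint, or quota | General matroid |
|---|---|---|
| Finding a committee | $\tilde\Theta(mk)$ | $\tilde\Theta(mk)$ |
| Estimating opt | $\Theta(m)$ | $\tilde\Theta(mk)$ |
| Estimating opt, short ballots | $\tilde\Omega(mk)$ | $\tilde\Omega(mk)$ |

*Table 1: Query complexity of constant-factor approximation when $\mathrm{opt}=\Omega(1)$. Quota are on disjoint categories. The lower bounds hold in the parameter ranges of Theorems 2 and 3.*

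## 3 Preliminaries

An election has a set $V$ of $n$ voters and a set $C$ of $m$ candidates. A query returns $A(v,c)$, which is $1$ if $v$ approves $c$ and $0$ otherwise. We write $\mathbb E_v$ for the average over voters. The score of $W\subseteq C$ is
$$\mathrm{CC}(W)=\mathbb E_v\max_{c\in W}A(v,c).$$

The family of feasible committees is known in advance. We write opt for the largest score of a feasible committee, and assume $\mathrm{opt}>0$. We write $\mathrm{opt}_K$ for the largest score of a union of $K$ feasible committees, so that $\mathrm{opt}_K\le K\cdot\mathrm{opt}$.

**Definition (quota system).** A *quota system of overlap $r$* is a family of nonempty groups $G\subseteq C$ with positive integer capacities $b_G$, in which every candidate belongs to at least one and at most $r$ groups. A committee $W$ is feasible if $|W\cap G|\le b_G$ for all $G$.

The unconstrained setting has the single group $C$ with capacity $k$. There, $\mathrm{opt}_K$ is the best score with $Kk$ seats. Lower and upper quota on disjoint categories, as in [12], reduce to overlap $2$ (Appendix B).

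## 4 Incomplete information

Any constant-factor estimate needs $\Omega(m/\mathrm{opt})$ queries. To see this, let one random candidate be approved by a random $x$ fraction of the voters, with no other approvals. Then $q$ queries find an approval with probability at most $qx/m$. Without an approval, this election cannot be told from one with a much smaller $x$.

### 4.1 Upper bound for the unconstrained setting and for quota

**Lifetimes.** Imagine that every candidate gains weight at rate $1/\Lambda$ while it is alive. A voter's lifetime ends once the candidates she approves have total weight about $1$. A candidate's lifetime ends once its support among live voters is too small to justify a seat. We will estimate opt by the fraction of voters whose lifetime ends.

We define random lifetimes so that they also bound the work needed to compute them. Fix $\epsilon\le1/20$ and an integer $\Lambda\ge m$, and put
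$$a=2^{11},\qquad \kappa=\frac{\epsilon}{160r},\qquad H=\lceil2\Lambda\ln(1/\epsilon)\rceil .$$
The *overflow time* of a sequence $U_1,U_2,\dots$ is the first $j\geq1$ with $U_1+\dots+U_j\ge j$, or $\infty$ if there is none. In the rules below, every occurrence of a lifetime denotes a fresh independent copy, and $0\cdot\infty=0$.

1. A *voter probe* for $v$ picks at most one candidate, each with probability $1/\Lambda$. Its value is $A(v,c)L_c$ if it picks $c$, and $0$ if it picks none. The lifetime $L_v$ is the overflow time of a sequence of independent voter probes.

2. A *candidate probe* for $c$ picks a uniformly random voter $v$ and has value $1+A(v,c)L_v$.

3. A *group probe* for $G$ picks at most one candidate of $G$, each with probability $\kappa/(b_G\Lambda)$. If it picks $c$, it draws a uniformly random voter $v$ and has value $1+A(v,c)\min(L_v,L_c)$. Otherwise its value is $0$.

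4. For a candidate $c$, let $R_t$ be the sum of the first $t$ terms of a sequence of independent candidate probes. Let $X_{j,i}$, for $j,i\ge1$, be independent, each the sum of one group probe for every $G\ni c$. Let $M_t$ be the overflow time of the sequence $\big(\sum_{i\le t}X_{j,i}\big)_{j\ge1}$. Put
$$Z_c=\sup_{t\ge1}\min(R_t,M_t).$$

5. The lifetime of $c$ is
$$L_c=\min_{g\ge0}\ a2^g\cdot\operatorname{median}(2g+1\text{ independent copies of }Z_c).$$

Rule 4 is a race. As $t$ grows, $R_t$ increases and $M_t$ decreases. So $Z_c$ is large when $c$ finds a live supporter before its groups turn out to be congested.

Rule 5 has two purposes. The factor $a$ makes the recursion well founded and cheap. The medians protect good candidates: retesting a candidate afresh at each of the logarithmically many time scales would eventually reject it by chance.

**The query algorithm.** The procedure $\mathrm{test}(\Lambda)$ draws a uniformly random voter $v$ and reports an *overflow* if $L_v\le H$. The constant $K$ is specified in Lemma 10.

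> **Algorithm 1: estimate-diversity**
> 1. For $\Lambda=m,2m,4m,\dots$, run $\mathrm{test}(\Lambda)$ up to $\Lambda/m$ times. Leave the loop at the first overflow.
> 2. Multiply $\Lambda$ by $80K$. Repeat $\mathrm{test}(\Lambda)$ until $N=\lceil20/\epsilon^2\rceil$ overflows have occurred. Let $T$ be the number of repetitions.
> 3. Return $\eta=(1-10\epsilon)N/T$.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $r\ge1$. There is a $K=O(r^3\epsilon^{-2}\log(2/\epsilon))$ such that the following holds for every election and every quota system of overlap $r$. With probability at least $4/5$, Algorithm 1 with parameter $\epsilon/20$ makes at most $\mathrm{poly}(r/\epsilon)\cdot m/\mathrm{opt}$ queries and returns $\eta$ with*
$$(1-\epsilon)\,\mathrm{opt}\ \le\ \eta\ \le\ \mathrm{opt}_K\ \le\ K\cdot\mathrm{opt}.$$

The theorem solves a gap version of the Chamberlin-Courant decision problem. By aborting when the query budget runs out, $O_\epsilon(m/x)$ queries distinguish "$k$ seats can represent a share $x$ of the voters" from "even $Kk$ seats cannot represent a share $(1-\epsilon)x$".

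The algorithm runs in polynomial time, so some loss is unavoidable unless $\mathsf{NP}\subseteq\mathsf{BPP}$ [5]. Our $K$ is not optimized and exceeds $10^{11}$, so the result is an asymptotic one.

### 4.2 Lower bound for a setting with matroid constraints

For finding a committee, the bounds of [12] have the same form with and without a matroid. For estimation, general matroids cost a factor $k$, even when they are given explicitly by a matrix.

**Theorem 2.** *Let $\beta\ge4$ and $s\ge100$ be integers, and let $k=\beta^2s$, $m\ge2k^2$ and $n\ge10k$. Consider algorithms that make at most $mn/(400\beta^2)$ queries.*

1. *There is a linear matroid of rank $k$ for which no such algorithm distinguishes $\mathrm{opt}\ge k/(4n)$ from $\mathrm{opt}\le2k/(\beta n)$ with probability $2/3$.*
2. *In the unconstrained setting, no such algorithm finds, with probability $2/3$ on every election with $\mathrm{opt}\ge k/(4n)$, a committee of score above $4\,\mathrm{opt}/\beta^2$.*

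For fixed $\beta$, the bound is $\Omega(mk/\mathrm{opt})$ at $\mathrm{opt}=\Theta(k/n)$. Taking $n=10k$ gives $\Omega(mk)$ with opt constant, and cloning voters extends this to larger electorates. Part 2 is routine and is included for comparison with Theorem 1.

### 4.3 Lower bound for short ballots

When opt is constant, Algorithm 1 asks only $O(\log m)$ voters more than $m/\log m$ questions. A few long ballots of this kind are necessary.

**Theorem 3.** *For every integer $\beta\ge2$ there is a $\gamma>0$ such that the following holds in the unconstrained setting, for large $m$, for $\gamma^{-1}\log^2m\le k\le m$, and for sufficiently large $n$. Suppose an algorithm asks each voter at most $\gamma m/\log m$ questions and distinguishes $\mathrm{opt}\ge1/5$ from $\mathrm{opt}\le1/(5\beta)$ with probability $2/3$. Then it makes more than $\gamma mk/\log^3m$ queries.*

## 5 Inaccurate information

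In the $p$-inaccurate model of [12], each answer is flipped with probability $p<1/2$, independently also across repetitions.

**Theorem 4.** *In the $p$-inaccurate model, the estimate of Theorem 1 can be obtained with probability at least $2/3$ using $O_{\epsilon,r,p}\big(\frac m{\mathrm{opt}}\log\frac{2m}{\mathrm{opt}}\big)$ queries.*

*Proof.* Replace the $i$-th query by the majority of $O(\log(i+1)/(1-2p)^2)$ repetitions. By Hoeffding's inequality, this majority can be made wrong with probability at most $1/(20i^2)$. These probabilities sum to less than $1/10$. ∎

## 6 Outlook

Under quota, learning how diverse a committee can be is about $k$ times cheaper than electing one. The saving disappears for general matroids and for short ballots.

Three questions remain open. *First*, what is the best factor attainable with $\tilde O(m)$ queries? Our proof does not come close to $1-1/e$. *Second*, which matroids admit an $O(m)$ estimate? *Third*, can the logarithm in Theorem 4 be removed?

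## References

[1] M.-F. Balcan and N. Harvey. Learning submodular functions. STOC 2011.

[2] N. Bansal, N. Korula, V. Nagarajan and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 2012.

[3] S. Behnezhad. Time-optimal sublinear algorithms for matching and vertex cover. FOCS 2021.

[4] J. Chamberlin and P. Courant. Representative deliberations and representative decisions. *American Political Science Review*, 1983.

[5] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[6] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan and M. Pál. Online ad assignment with free disposal. WINE 2009.

[7] Y. Filmus and J. Ward. The power of local search: maximum coverage over a matroid. STACS 2012.

[8] D. Halpern, G. Kehne, A. Procaccia, J. Tucker-Foltz and M. Wüthrich. Representation with incomplete votes. AAAI 2023.

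[9] P. Indyk, S. Mahabadi, R. Rubinfeld, A. Vakilian and A. Yodpinyanee. Set cover in sub-linear time. SODA 2018.

[10] M. Kapralov, S. Mitrović, A. Norouzi-Fard and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. SODA 2020.

[11] G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.

[12] F. Lindeboom, M. Brehm, D. Grossi and P. Murukannaiah. Diverse committees with incomplete or inaccurate approval ballots. AAMAS 2026. arXiv:2506.10843.

[13] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[14] S. Mahabadi, M. Roghani, J. Tarnawski and A. Vakilian. Sublinear metric Steiner tree via improved bounds for set cover. ITCS 2025.

[15] H. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. FOCS 2008.

[16] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

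[17] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[18] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 1997.

[19] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[20] Y. Yoshida, M. Yamamoto and H. Ito. An improved constant-time approximation algorithm for maximum matchings. STOC 2009.

## A Proof of Theorem 1

Fix $\epsilon\le1/20$ and $\Lambda\ge m$. Write
$$\delta_v=\mathbb P(L_v\le H),\qquad\delta=\mathbb E_v\,\delta_v .$$
We first bound the cost of a test, and then show that $\delta$ lies approximately between opt and $\mathrm{opt}_K$. Lifetimes that appear together in a formula are independent.

### The cost of a test

Attach independent random choices to every occurrence of a probe in rules 1–5. This gives an infinite tree of choices, which we sample lazily and remember.

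We always have $Z_c\ge1$, and hence $L_c\ge a$. For an integer $y>a$, the value $\min(L_c,y)$ depends only on the lifetimes below it in the tree, truncated at $\lceil y/a\rceil<y$. The value $\min(L_v,y)$ depends only on the candidate lifetimes directly below it, truncated at $y$. By induction on $y$, the rules determine all truncations uniquely, and therefore consistently. The lifetimes are their limits.

**Lemma 5.** *For every integer $y\ge1$, the value $\min(L_c,y)$ can be computed with at most $\min(L_c,y)$ queries.*

*Proof.* Say that $X$ has *rate $\rho$ up to $z$* if, for each integer $1\le y\le z$, computing $\min(X,y)$ takes at most $\rho\min(X,y)$ queries. We use two facts.

* A sum of variables of rate $\rho$ has rate $\rho$. Evaluate the terms in order, truncating each at what remains of $y$. This also yields all truncated partial sums.
* If $X\ge1$ and $\min(X,y)$ can be computed with $\rho y$ queries for all $y\le z$, then $X$ has rate $4\rho$ up to $z$. Try the thresholds $\min(2^i,y)$ for $i=1,2,\dots$ until the answer is determined. The last $i$ satisfies $2^{i-1}\le\min(X,y)$.

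Suppose all candidate lifetimes have rate $1$ up to $z$, which is true for $z=a$. Let $y\le z$.

To compute $\min(L_v,y)$, we need the truncated partial sums of $y$ voter probes. This takes at most $y$ direct queries and $y$ recursive ones. So $L_v$ has rate $8$, and $\min(L_v,L_c)$ has rate $12$. Consequently candidate probes have rate $8$ and group probes have rate $12$.

To compute $\min(Z_c,y)$, go through $t=1,2,\dots$, computing $\rho_t=\min(R_t,y)$ and $\min(M_t,\rho_t)$. Stop when $M_t<\rho_t$ or $\rho_t=y$. By monotonicity, later values of $t$ cannot improve the result.

The $\rho_t$ cost at most $8y$ queries in total. The value $\min(M_t,\rho_t)$ is determined by reading the entries $X_{j,i}$ with $j<\rho_t$ and $i\le t$, row by row, with the sum truncated at $y$. These rectangles of entries are nested. Before the last step we have $M_t\ge\rho_t$, so the rectangle sums to less than $y$. All steps before the last therefore cost at most $12y$ together, and the last costs at most $12y$. The total is at most $32y$.

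Now let $y\le z+1$. To compute $\min(L_c,y)$, only indices $g$ with $a2^g<y$ matter. For these we truncate $Z_c$ at $\lceil y/(a2^g)\rceil$, which is at most $2y/(a2^g)$ and at most $z$. The cost is at most
$$\sum_{g\ge0}(2g+1)\frac{64y}{a2^g}=\frac{384y}{a}.$$
So $L_c$ has rate $1536/a<1$ up to $z+1$. ∎

We use Takács's ballot theorem [19]. Let $U_1,U_2,\dots$ be i.i.d. nonnegative integer variables with partial sums $S_j$ and overflow time $\tau$. Then, for each integer $y\ge1$,
$$\mathbb P(\tau\le y)=\mathbb E\min(S_y/y,1).\tag{1}$$
Infinite values are allowed, since truncating them at $y$ changes neither side.

**Lemma 6.** *If each $U_j$ is a sum of $t$ independent copies of a nonnegative integer variable $X$, and $\mu=t\,\mathbb E\min(X,y)$, then $1-\mu\le\mathbb P(\tau>y)\le e^{-\mu/2}$.*

*Proof.* The lower bound follows from (1) and subadditivity of $\min(\cdot,y)$. For the upper bound, use $e^{-u}\le1-u/2$ on $[0,1]$:
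$$\mathbb P(\tau>y)\le\mathbb E\,e^{-S_y/y}\le\Big(1-\frac{\mathbb E\min(X,y)}{2y}\Big)^{ty}\le e^{-\mu/2}.\qquad∎$$

A test examines at most $H$ voter probes. These make at most $Hm/\Lambda$ direct queries in expectation. By Lemma 5 they make at most $\min(S_H,H)$ recursive queries. Thus (1) gives
$$\mathbb E[\text{queries of one test}]\le H(m/\Lambda+\delta).\tag{2}$$

### Voters and candidates

For real $y\ge0$, define
$$f_{vc}(y)=\frac{A(v,c)}{\Lambda}\,\mathbb E\min(L_v,L_c,y),\qquad \phi_v=\sum_cf_{vc}(H).$$

**Lemma 7.** *Every voter satisfies $\delta_v/2\le\phi_v\le4\delta_v$.*

*Proof.* Let $U$ be a voter probe independent of $L_v$, and let $\mu_j=\mathbb E\min(U,j)$. Then
$$\phi_v=\mathbb E\min(U,L_v,H)=\sum_{j=1}^H(\mu_j-\mu_{j-1})\,\mathbb P(L_v>j-1).$$
The increments $\mu_j-\mu_{j-1}$ lie in $[0,1]$. Lemma 6 therefore gives
$$\int_0^{\mu_H}\max(1-u,0)\,du\le\phi_v\le\int_0^{\mu_H}e^{-(u-1)/2}\,du .$$
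The left side is at least $\min(1,\mu_H)/2\ge\delta_v/2$. The right side equals $2\sqrt e\,(1-e^{-\mu_H/2})\le4\delta_v$. ∎

For real $y>0$, put $P_c(y)=\mathbb P(Z_c>y)$ and $Q_c(y)=\mathbb P(L_c>y)$.

**Lemma 8.** *(i) If $P_c(H)\ge5/6$, then $Q_c(H)\ge1/2$. (ii) For all $y>0$, we have $Q_c(y)\le2P_c(y/a)\,Q_c(y/2)$.*

*Proof.* Let $\psi_g(p)=\mathbb P(\mathrm{Bin}(2g+1,p)\ge g+1)$. Rule 5 gives
$$Q_c(y)=\prod_{g\ge0}\psi_g\big(P_c(y/(a2^g))\big).$$

For (i), when $p\ge5/6$ we have $1-\psi_g(p)\le\binom{2g+1}{g+1}6^{-g-1}\le4^g6^{-g-1}$. These bounds sum to $1/2$.

For (ii), we use the identity behind Condorcet's jury theorem:
$$\psi_{g+1}(p)-\psi_g(p)=(2p-1)\binom{2g+1}{g}\big(p(1-p)\big)^{g+1}.$$
Put $p_g=P_c(y/(a2^{g+1}))$. This sequence is nondecreasing and eventually equals $1$. We have
$$Q_c(y/2)=\prod_g\psi_g(p_g),\qquad Q_c(y)=P_c(y/a)\prod_g\psi_{g+1}(p_g).$$
Let $h$ be the first index with $p_h\ge1/2$. For $g<h$, the identity gives $\psi_{g+1}(p_g)\le\psi_g(p_g)$. For $g\ge h$, monotonicity gives $\psi_{g+1}(p_g)\le\psi_{g+1}(p_{g+1})$. Hence
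$$\prod_g\psi_{g+1}(p_g)\le\frac{Q_c(y/2)}{\psi_h(p_h)}\le2Q_c(y/2).\qquad∎$$

### Comparison with the optimum

For each group, define
$$F_G(y)=\sum_{c\in G}\mathbb E_vf_{vc}(y),\qquad w_G=|G|/\Lambda+F_G(H).$$
The function $F_G$ is continuous, nondecreasing and concave, with $F_G(0)=0$. By Lemma 7,
$$\sum_GF_G(H)\le4r\delta.\tag{3}$$
A group probe $X_G$ satisfies, for integers $y\ge1$,
$$\frac\kappa{b_G}\max\Big(\frac{|G|}\Lambda,F_G(y)\Big)\le\mathbb E\min(X_G,y)\le\frac\kappa{b_G}\Big(\frac{|G|}\Lambda+F_G(y)\Big).\tag{4}$$

**Lemma 9.** *If $\Lambda\ge m/\mathrm{opt}$, then $\delta\ge(1-3\epsilon)\,\mathrm{opt}$.*

*Proof.* Define the live support and the price of a candidate by
$$d_c=\mathbb E_v[A(v,c)(1-\delta_v)],\qquad\pi_c=\sum_{G\ni c}\kappa w_G/b_G>0 .$$

Suppose $d_c\ge40\pi_c$, and take $t=\lceil3/d_c\rceil\le4/d_c$. Then $\mathbb P(R_t\le H)\le(1-d_c)^t\le e^{-3}$. Lemma 6 and (4) give $\mathbb P(M_t\le H)\le t\pi_c\le1/10$. So $P_c(H)\ge5/6$, and Lemma 8 gives $Q_c(H)\ge1/2$. If $v$ approves $c$, each of her probes exceeds $H$ with probability at least $1/(2\Lambda)$. Hence
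$$1-\delta_v\le e^{-H/(2\Lambda)}\le\epsilon.$$

Let $S$ be an optimal committee. Split the contribution of each voter it covers as $\delta_v+(1-\delta_v)$. The first terms total at most $\delta$. The second terms total at most $\epsilon\,\mathrm{opt}$ over voters who approve some $c\in S$ with $d_c\ge40\pi_c$. Over the remaining covered voters, feasibility of $S$ and (3) bound them by
$$40\sum_{c\in S}\pi_c\le40\kappa\sum_Gw_G\le\frac{\epsilon m}{4\Lambda}+\epsilon\delta .$$
Therefore $(1-5\epsilon/4)\,\mathrm{opt}\le(1+\epsilon)\delta$, which implies the claim. ∎

**Lemma 10.** *Let $B=18a^2r/(\kappa\epsilon)$ and $K=\lceil16rB\ln(1/\epsilon)\rceil$. For every $\Lambda\ge m$, we have $\mathrm{opt}_K\ge(1-9\epsilon)\,\delta$.*

*Proof.* We build a fractional committee from the expected lifetimes and round it. As in the free-disposal analysis of online allocation [6], each group discards the weight it received early.

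Choose $y_G\in(0,H]$ with $F_G(y_G)=(\epsilon/r)F_G(H)$, taking $y_G=H$ if $F_G$ vanishes. Put
$$y_c=\max_{G\ni c}y_G,\qquad x_c=\frac1\Lambda\int_{y_c}^HQ_c(y)\,dy .$$

*Step 1: voters who overflow receive weight.* Let $u_v=\sum_cA(v,c)x_c$ and $e_v=\sum_cf_{vc}(y_c)$. Since $f_{vc}(H)-f_{vc}(y_c)\le A(v,c)x_c$, Lemma 7 and (3) give
$$\delta_v\le\min(1,2u_v)+2e_v,\qquad\mathbb E_ve_v\le\sum_GF_G(y_G)\le4\epsilon\delta.\tag{5}$$

*Step 2: every group satisfies $\sum_{c\in G}x_c\le Bb_G$.* Fix $G$ and $c\in G$. Let $z=\max(1,\lfloor y_G/a\rfloor)$, so that $z\ge y_G/(2a)$. Concavity gives $F_G(z)\ge\epsilon F_G(H)/(2ar)$. By (4), the entries in rule 4 satisfy
$$\nu:=\mathbb E\min(X_{1,1},z)\ge\frac{\kappa\epsilon w_G}{4ar\,b_G}.$$
Let $J$ be the number of $t\ge1$ with $M_t>z$. It is independent of the candidate probes. By Lemma 6,
$$\mathbb EJ\le\sum_{t\ge1}e^{-t\nu/2}\le\frac2\nu\le\frac{8ar\,b_G}{\kappa\epsilon w_G}.\tag{6}$$

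For $y\ge y_G$, the event $Z_c>y/a$ implies $1+R_J>y/a$, where $R_0=0$. This is trivial if $y/a<1$. Otherwise $y/a\ge z$, and any $t$ with $\min(R_t,M_t)>y/a$ has $t\le J$.

Apply Lemma 8(ii), with a copy of $L_c$ independent of $R_J$:
$$\begin{aligned}
\Lambda x_c&\le2\int_0^H\mathbb P\big(a(1+R_J)>y\big)\,\mathbb P(2L_c>y)\,dy\\
&\le2a\,\mathbb E\min(1+R_J,L_c,H)\\
&\le2a\Big(1+\mathbb EJ\cdot\big(1+\Lambda\,\mathbb E_vf_{vc}(H)\big)\Big).
\end{aligned}$$
The last line uses subadditivity of the minimum. Now sum over $c\in G$, and use (6) and $|G|\le\Lambda$:
$$\sum_{c\in G}x_c\le2a\Big(1+\frac{8ar\,b_G}{\kappa\epsilon}\Big)\le Bb_G .$$

*Step 3: rounding.* We use randomized rounding with alterations [2]. Mark each $c$ independently with probability $1-e^{-x_c/(2rB)}$. Keep a marked candidate if none of its groups $G$ contains more than $b_G$ marked candidates. The kept candidates form a feasible committee.

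Voter $v$ approves a marked candidate with probability $1-e^{-u_v/(2rB)}$. Condition on $c$ being the first such candidate in a fixed order. In each $G\ni c$, the expected number of other marked candidates is at most $b_G/(2r)$. By Markov's inequality and a union bound, $c$ is kept with probability at least $1/2$.

Writing $\bar u_v=\min(1,2u_v)$, it follows that $v$ is covered with probability at least $\bar u_v/(16rB)$. The union of $K$ independent roundings covers her with probability at least $1-\epsilon^{\bar u_v}\ge(1-\epsilon)\bar u_v$. By (5),
$$\mathrm{opt}_K\ge(1-\epsilon)(1-8\epsilon)\delta\ge(1-9\epsilon)\delta.\qquad∎$$

### Completing the proof

*Proof of Theorem 1.* Lemma 10 gives $\delta\le2K\,\mathrm{opt}$ for every $\Lambda$. Lemma 9 gives $\delta\ge\mathrm{opt}/2$ whenever $\Lambda\ge m/\mathrm{opt}$. We bound four failure events, each by $1/20$.

*Step 1 stops too early.* The stages with $\Lambda<m/(80K\,\mathrm{opt})$ make at most $1/(40K\,\mathrm{opt})$ tests in total. They produce an overflow with probability at most $1/20$.

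*Step 1 stops too late.* Some stage has $6m/\mathrm{opt}<\Lambda\le12m/\mathrm{opt}$. It produces no overflow with probability at most $e^{-3}<1/20$.

Outside these two events, step 2 uses a value $\Lambda$ between $m/\mathrm{opt}$ and $960Km/\mathrm{opt}$.

*Step 2 is inaccurate.* The variable $T$ has mean $N/\delta$ and variance at most $N/\delta^2$. By Chebyshev's inequality, $|T\delta/N-1|\le\epsilon$ except with probability $1/20$. In that case Lemmas 9 and 10 give
$$(1-14\epsilon)\,\mathrm{opt}\le\eta\le(1-9\epsilon)\delta\le\mathrm{opt}_K .$$

*Too many queries are made.* A stage of step 1 makes at most $\min(\Lambda/m,1/\delta)$ tests in expectation. By (2) and Wald's identity, its expected cost is at most $2H$. These costs grow geometrically over the stages with $\Lambda\le12m/\mathrm{opt}$. Step 2 has expected cost at most $(N/\delta)H(m/\Lambda+\delta)\le3NH$. The sum is $\mathrm{poly}(r/\epsilon)\cdot m/\mathrm{opt}$, and it is exceeded by a factor $20$ with probability at most $1/20$.

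Replacing $\epsilon$ by $\epsilon/20$ proves the theorem. ∎

## B Lower and upper quota

Let $C$ be partitioned into categories $C_i$. A valid committee has size $k$ and satisfies $l_i\le|W\cap C_i|\le u_i$ for all $i$. Assume that one exists and that $u_i\le|C_i|$.

Make two copies of every candidate, and form the following groups:

* the first copies of $C_i$, with capacity $l_i$;
* the second copies of $C_i$, with capacity $u_i-l_i$;
* all second copies, with capacity $k-\sum_il_i$.

Delete all copies that lie in a group of capacity zero. The result is a quota system of overlap $2$ on at most $2m$ candidates.

Every valid committee is the image of a feasible set of copies. Conversely, the image $W$ of a feasible set satisfies $|W\cap C_i|\le u_i$ and $\sum_i\max(l_i,|W\cap C_i|)\le k$, so it extends to a valid committee. Hence opt and $\mathrm{opt}_K$ are preserved.

## C Proof of Theorem 2

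The matroid hides many sets of low rank, an idea that appears in Balcan and Harvey [1]. Our construction uses the dimension count from Sudan's list decoding [18].

*The matroid.* Let $\alpha=k/\beta=\beta s$. Take a field $\mathbb F$ of characteristic two with $m/(2k)<|\mathbb F|\le m/k$, and a set $X\subseteq\mathbb F$ of size $k$. The candidates are the pairs $(x,y)\in X\times\mathbb F$, padded to $m$ with loops that nobody approves. Represent $(x,y)$ by the vector
$$(x^iy^j)_{0\le i<\alpha,\ 0\le j<\beta}.$$
By the Vandermonde determinant, this matroid has rank $\alpha\beta=k$.

*The elections.* For each $x\in X$, an independent uniformly random voter $\sigma(x)$ approves $(x,f(x))$. There are no other approvals. In the *high* case, $f:X\to\mathbb F$ is a uniformly random function. In the *low* case, it is a uniformly random polynomial of degree less than $s$.

In the low case, every $x^if(x)^j$ is a polynomial in $x$ of degree less than $\alpha+\beta s=2\alpha$. The approved candidates thus have rank at most $2\alpha$, and $\mathrm{opt}\le2k/(\beta n)$.

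In the high case, expose $k-\alpha$ values of $f$ one at a time. At each step, some nonzero combination $P(x,y)$ of the $k$ monomials vanishes on all exposed points. Fewer than $\alpha$ values of $x$ make $P(x,\cdot)$ identically zero, so we can choose an unexposed $x$ that does not. With probability at least $1-\beta/k$, we have $P(x,f(x))\ne0$, and the rank increases.

The expected number of failed steps is at most $\beta$. With probability at least $0.99$, there are at most $100\beta\le k/4$ of them, and the rank is at least $k/2$. Among $\lceil k/2\rceil$ independent approved candidates, the expected number of pairs sharing their voter is at most $k/80$. So $\mathrm{opt}\ge k/(4n)$ with probability at least $0.94$.

*Indistinguishability.* Fix a deterministic algorithm. Let $\Omega=\mathbb F\times V$ and $Y_x=(f(x),\sigma(x))$. Each useful query tests whether some $Y_x$ equals a given element of $\Omega$. With $\lambda=s/200$, the query budget is at most $\lambda|\Omega|$.

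Reveal $Y_x$ for free as soon as half of $\Omega$ has been excluded for it. Call $x$ *known* once $Y_x$ has been found or revealed. At most $2\lambda$ values are revealed. In the high case, each query about an unknown $x$ succeeds with probability at most $2/|\Omega|$. The expected number of known indices is therefore at most $4\lambda$, and it exceeds $s/2$ with probability at most $0.04$.

Consider a transcript with $h\le s/2$ known indices. It fixes $Y_x$ for those indices. For the others it says that $Y_x\notin B_x$, where $|B_x|<|\Omega|/2$ and $\sum_x|B_x|\le\lambda|\Omega|$.

The fixed values have probability $|\Omega|^{-h}$ in both cases. Given them, the remaining $Y_x$ are uniform and $\ell$-wise independent in both cases, where $\ell=\lceil s/2\rceil$. By the Bonferroni inequalities of orders $\ell-1$ and $\ell$, the two conditional probabilities of avoiding all $B_x$ differ by at most
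$$\lambda^\ell/\ell!\le(e/100)^{s/2}.$$
In the high case this probability is at least $e^{-2\lambda}=e^{-s/100}$. The relative difference is thus below $0.01$, and the transcript distributions have total variation distance at most $0.05$.

A successful algorithm would need distance at least $0.94\cdot\frac23-\frac13>0.05$. Averaging over the random bits extends this to randomized algorithms and proves part 1.

For part 2, use the high case without the matroid. At the end of the run, a candidate $(x,y)$ with $x$ unknown has an approval with conditional probability at most $2/|\mathbb F|\le2/k$. The output therefore contains at most two such approved candidates in expectation. With probability at least $0.92$, it covers at most $s/2+50\le s$ voters. So with probability at least $0.86$, we have both $\mathrm{opt}\ge k/(4n)$ and a score of at most $s/n\le4\,\mathrm{opt}/\beta^2$. ∎

## D Proof of Theorem 3

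We use moment matching, as in lower bounds for approximate inclusion-exclusion [13] and for counting distinct elements [16]. The choice of nodes follows Špalek [17]. Put
$$D=40\beta,\qquad s=\lceil3\log_2m\rceil,\qquad\ell=\lfloor k/(12Ds)\rfloor .$$
For small enough $\gamma$, we have $\ell\ge2s$, and hence $Ds^2\le k$.

*Two distributions with equal moments.* On the $s+2$ nodes $0,1,D,4D,\dots,s^2D$, define the divided-difference weights $\omega_u=\prod_{u'\ne u}(u-u')^{-1}$. They alternate in sign and annihilate all polynomials of degree at most $s$. Direct computation gives
$$|\omega_0|^{-1}=D^s(s!)^2,\qquad|\omega_{Di^2}|^{-1}=\tfrac12(Di^2-1)D^s(s-i)!\,(s+i)! .$$
Since $(s-i)!\,(s+i)!\ge(s!)^2$, we get $\sum_{i=1}^s|\omega_{Di^2}|\le7|\omega_0|/D$.

Normalize the weights of each sign. This gives distributions $\nu_0$ and $\nu_1$ with the same first $s$ moments, where $\nu_0(0)\ge1-7/D$ and $\nu_1$ is supported on $[1,Ds^2]$.

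*The elections.* Make each candidate *active* independently with probability $k/(2m)$. In case $b\in\{0,1\}$, each voter independently draws $u\sim\nu_b$ and approves each active candidate independently with probability $u/k$. Inactive candidates have no approvals.

For large $m$ and $n$, the following hold with probability at least $0.98$. In case $1$, there are between $k/4$ and $k$ active candidates, and $\mathrm{opt}\ge1/5$ because $1-e^{-1/4}>1/5$. In case $0$, we have $\mathrm{opt}\le8/D=1/(5\beta)$.

*Coupling.* Fix a deterministic algorithm that does not repeat queries. Suppose it makes $q\le\gamma mk/\log^3m\le m^2$ queries, with at most $t=\gamma m/\log m$ per voter.

A voter's answers about active candidates, in the order asked, are independent bits of bias $\theta=u/k$, given $u$. Expand the probabilities of her first $\ell$ bits as polynomials in $\theta$. The terms of degree at most $s$ have equal expectations in the two cases. So the total variation distance between these bit strings is at most
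$$\sum_{j>s}\binom\ell j2^j\Big(\frac{Ds^2}k\Big)^j\le\sum_{j>s}2^{-j}\le m^{-3}.$$
Use the same active set in both cases, and couple the voters in the order in which they are first contacted. Except with probability $1/m$, the transcripts agree unless, in case $0$, some voter is asked about more than $\ell$ active candidates.

*Few active candidates are reached.* Work in case $0$ and condition on all values $u$. Call a candidate *discovered* once a query has returned an approval for it. Given the transcript, the activity indicators are independent, and an undiscovered candidate is active with probability at most $k/(2m)$.

Each query therefore discovers a new candidate with probability at most $Ds^2/(2m)$. For small $\gamma$ we have $q\le m\ell/(100Ds^2)$. By Markov's inequality, more than $\ell/2$ candidates are discovered with probability at most $0.01$.

Now fix the $i$-th voter contacted. For the analysis, reveal whether a candidate is active whenever she is asked about it. By independence, the number of her questions about active, undiscovered candidates is stochastically dominated by $\mathrm{Bin}(t,k/(2m))$. For small $\gamma$, its mean is at most $\ell/12$. A Chernoff bound shows that it reaches $\ell/2$ with probability at most $2^{-\ell/2}\le m^{-3}$.

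A union bound over the at most $m^2$ contacted voters shows that the transcripts have total variation distance at most $0.01+2/m$. This is less than the $0.98\cdot\frac23-(0.02+\frac13)$ that a successful algorithm needs. Averaging over the random bits covers randomized algorithms. ∎
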